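\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\parabf}[1]{\smallskip\noindent\textbf{#1}.}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Ad}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Bayes Security: A Short Proof\\ That Two Secrets Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Security analysts rarely know the prior distribution of the secrets they protect, so they need guarantees that hold for every prior. Chatzikokolakis, Cherubin, Palamidessi and Troncoso obtained one: the ratio of the Bayes risk to the random guessing error is smallest on a prior that is uniform on two secrets. Their proof combines a convex decomposition of the set of priors, a lemma on minima of ratios, and an induction on the number of secrets. We prove the same theorem from the definitions, with one identity and two inequalities. The argument is a reduction: an attack under any prior yields a distinguisher for two equally likely secrets that does at least as well relative to random guessing.
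\end{abstract}

\section{Introduction}

How often an adversary guesses a secret depends both on the mechanism that protects the secret and on how predictable the secret was to begin with. To assess the mechanism alone, one compares the adversary's performance with and without its output, and takes the worst case over all priors. Using such a metric requires knowing where the worst case lies.

\parabf{Worst-case priors}
If one compares probabilities of \emph{success}, the worst prior is uniform on all secrets, and the proof takes a line~\cite{braun}. If one compares probabilities of \emph{error}, one gets Cherubin's ratio $\beta$~\cite{cherubin}. The main theorem of Chatzikokolakis et al.~\cite[Theorem~1]{ccpt} states that the worst prior for $\beta$ is uniform on just two secrets. They call the minimum value \emph{Bayes security}. The theorem underlies their composition rules and their comparison with differential privacy, and the metric has since been used to analyze DP-SGD~\cite{dpsgd}.

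\parabf{A proof by reduction}
The only proof of this theorem that we know of in the literature is the original one, which studies the shape of $\beta$ as a function of the prior. We keep the prior fixed and sort the adversary's mistakes, pairing each secret with the most likely one. Sorting mistakes around a reference hypothesis is not our idea: Qiu and Li~\cite{qiuli} used it in quantum state discrimination. Our observation is that, when the reference is the most likely secret, each pair can be rebalanced into a uniform two-secret game, and the weights of these games add up to exactly the random guessing error.

This paper contributes the following:
\begin{itemize}
\item[\checkmark] A self-contained proof of the full theorem, with no convexity, no induction and no outside result (Section~\ref{sec:main}).
\item[\checkmark] By the same argument, an explicit reduction that also covers non-optimal adversaries and continuous outputs (Section~\ref{sec:reduction}).
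\end{itemize}
Section~\ref{sec:related} compares the proof with earlier arguments. The two side results are proved in the appendix.

\section{Preliminaries}

We use the setting of~\cite{ccpt}. There are finite sets $\mathbb{S}$ of secrets and $\mathbb{O}$ of outputs. A \emph{channel} $\Ch$ assigns to each secret $s$ a distribution $\Ch_s$ on $\mathbb{O}$, with entries $\Ch_{s,o}$. For $E\subseteq\mathbb{O}$ we write $\Ch_s(E)=\sum_{o\in E}\Ch_{s,o}$ and $E^c=\mathbb{O}\setminus E$. A \emph{prior} $\pi$ is a distribution on $\mathbb{S}$. For $a\neq b$, the prior $\pi^{ab}$ gives probability $1/2$ to each of $a$ and $b$.

\parabf{Adversarial model}
A secret $s$ is drawn from $\pi$ and an output $o$ from $\Ch_s$. An adversary $\Ad:\mathbb{O}\to\mathbb{S}$ answers $\Ad(o)$, and $R^{\Ad}(\pi,\Ch)$ is the probability that $\Ad(o)\neq s$. A \emph{Bayes adversary} minimizes this probability, and its error is the \emph{Bayes risk}
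\[
R^*(\pi,\Ch)=\min_{\Ad}R^{\Ad}(\pi,\Ch)=1-\sum_{o}\max_s \pi_s\Ch_{s,o}\,.
\]
The least error achievable without seeing $o$ is the \emph{random guessing error} $G(\pi)=1-\max_s\pi_s$.

\parabf{Multiplicative Bayes risk leakage}
For priors with $G(\pi)>0$, define
\[
\beta(\pi,\Ch)=\frac{R^*(\pi,\Ch)}{G(\pi)}\,.
\]
The Bayes security $\beta^*(\Ch)$ is the infimum of $\beta(\pi,\Ch)$ over these priors.

\section{The Bayes security metric}\label{sec:main}

\parabf{Two secrets suffice}
The result to be proved is the following.

\begin{theorem}[Chatzikokolakis et al.~\cite{ccpt}]\label{thm:main}
For every channel $\Ch$ with $|\mathbb{S}|\geq2$, there is a prior $\pi^*$, uniform on two secrets, such that
\[
\beta^*(\Ch)=\beta(\pi^*,\Ch)=\min_{\pi:\,G(\pi)>0}\beta(\pi,\Ch)\,.
\]
\end{theorem}

The idea is that a blind adversary always answers the most likely secret $t$, and so pays $\pi_s$ for each other secret $s$. To save part of that cost, an adversary must sometimes answer $s$. It then risks doing so when the secret is $t$, and such a false alarm weighs at least as much as missing $s$. So it saves no larger a fraction of $\pi_s$ than it could if $s$ and $t$ were equally likely.

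\begin{proof}
Choose $\pi^*$ to minimize $\beta$ among the finitely many priors $\pi^{ab}$. For $a\neq b$ and $E\subseteq\mathbb{O}$, the adversary that answers $a$ on $E$ and $b$ elsewhere has error $\frac12(\Ch_a(E^c)+\Ch_b(E))$ under $\pi^{ab}$. This is at least the Bayes risk, and $G(\pi^{ab})=\frac12$, so
\begin{equation}\label{eq:pair}
\Ch_a(E^c)+\Ch_b(E)\;\geq\;\beta(\pi^{ab},\Ch)\;\geq\;\beta(\pi^*,\Ch)\,.
\end{equation}

Now take any prior $\pi$ with $G(\pi)>0$, a most likely secret $t$, and a Bayes adversary for $\pi$. Let $E_s$ be the set of outputs on which it answers $s$. It errs when the secret is some $s\neq t$ and the output is outside $E_s$, or when the secret is $t$ and the output is in one of the disjoint sets $E_s$, $s\neq t$. Hence
\begin{align}
R^*(\pi,\Ch)
&=\sum_{s\neq t}\big(\pi_s\,\Ch_s(E_s^c)+\pi_t\,\Ch_t(E_s)\big)\label{eq:split}\\
&\geq\sum_{s\neq t}\pi_s\big(\Ch_s(E_s^c)+\Ch_t(E_s)\big)\label{eq:balance}\\
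&\geq\beta(\pi^*,\Ch)\sum_{s\neq t}\pi_s\,,\label{eq:sum}
\end{align}
where \eqref{eq:balance} uses $\pi_t\geq\pi_s$ and \eqref{eq:sum} uses \eqref{eq:pair}. The last sum is $G(\pi)$, so $\beta(\pi,\Ch)\geq\beta(\pi^*,\Ch)$.
\end{proof}

\parabf{Discussion}
The proof accounts for both features of the worst prior. It has \emph{two} secrets because each term of \eqref{eq:split} involves only two. It is \emph{uniform} because any excess of $\pi_t$ over $\pi_s$ can only add to that term, while the blind adversary's cost for the term remains $\pi_s$.

\parabf{Bayes security and total variation}
The proof never needs the value of $\beta(\pi^{ab},\Ch)$. Optimizing $E$ in \eqref{eq:pair} gives that value in terms of the total variation distance $\mathrm{tv}(\Ch_a,\Ch_b)=\max_E\,(\Ch_a(E)-\Ch_b(E))$, and so recovers~\cite[Theorem~2]{ccpt}.

\begin{corollary}\label{cor:tv}
For every channel $\Ch$ with $|\mathbb{S}|\geq2$,
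\[
\beta^*(\Ch)=1-\max_{a\neq b}\mathrm{tv}(\Ch_a,\Ch_b)\,.
\]
\end{corollary}

\section{Bayes security for arbitrary adversaries}\label{sec:reduction}

Real attacks are seldom optimal, and mechanisms such as the Laplace and Gaussian ones have continuous outputs. Steps \eqref{eq:split} and \eqref{eq:balance} use neither optimality nor the finiteness of $\mathbb{O}$. In this section $\mathbb{S}$ remains finite, but $\mathbb{O}$ is any measurable space and adversaries may be randomized.

\begin{proposition}\label{prop:reduction}
Let $\Ad$ be an adversary, $\pi$ a prior with $G(\pi)>0$, and $t$ a most likely secret. For $s\neq t$, let $\Ad_s$ run $\Ad$ once, answer $s$ if $\Ad$ does, and answer $t$ otherwise. Then, for some $s\neq t$,
\[
\frac{R^{\Ad_s}(\pi^{st},\Ch)}{G(\pi^{st})}\;\leq\;\frac{R^{\Ad}(\pi,\Ch)}{G(\pi)}\,.
\]
\end{proposition}

Thus an attack that removes a fraction $\gamma$ of the random guessing error, under any prior, gives a distinguisher whose cryptographic advantage $|1-2R^{\Ad_s}(\pi^{st},\Ch)|$ is at least $\gamma$. The distinguisher stores $s$ and $t$ and makes one extra comparison, and nothing is lost as the number of secrets grows.

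Define $R^*$ here as the infimum of $R^{\Ad}$. The left-hand side above is at least $\min_{a\neq b}\beta(\pi^{ab},\Ch)$, so taking the infimum over $\Ad$ extends Theorem~\ref{thm:main} to all such output spaces.

\section{Relation with other arguments}\label{sec:related}

We compare our proof with the original and with two neighboring lines of work. None of the results quoted here is assumed above.

\subsection{Corner points and induction}

The proof in~\cite[Appendix~B]{ccpt} has three stages.
\begin{enumerate}
\item It imports two facts from~\cite{cpp}: $R^*$ is concave in the prior, and $G$ is convexly generated by the priors that are uniform on a subset of $\mathbb{S}$, called corner points.
\item It proves that the ratio of a concave function to a convexly generated one has a minimum at a corner point.
\item It shrinks the support to two secrets by induction. The secret to delete is found by comparing the largest and second largest entries in the columns of $\Ch$.
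\end{enumerate}
The first two stages serve to make the prior uniform. In our proof, the inequality $\pi_t\geq\pi_s$ does that job. The third serves to get down to two secrets, which \eqref{eq:split} does in one step.

\subsection{Quantum state discrimination}

The closest earlier argument that we know is due to Qiu and Li~\cite[Theorem~7]{qiuli}, who bound the error in identifying a quantum state drawn from a given prior. For classical channels their bound reads, for every $t$,
\[
R^*(\pi,\Ch)\geq1-\pi_t-\sum_{s\neq t}\sum_o(\pi_s\Ch_{s,o}-\pi_t\Ch_{t,o})_+\,,
\]
where $x_+=\max(x,0)$. Their proof opens with identity \eqref{eq:split}, written for success probabilities. It then optimizes each term by solving a weighted binary testing problem.

Their work predates $\beta$, but in hindsight it offers another route to Theorem~\ref{thm:main}: prove their bound, take $t$ most likely, bound each inner sum by $\pi_s\,\mathrm{tv}(\Ch_s,\Ch_t)$, and compute $\beta(\pi^{st},\Ch)$ to see that it equals $1-\mathrm{tv}(\Ch_s,\Ch_t)$. That route solves two binary testing problems, one weighted and one uniform. Rebalancing first, as in \eqref{eq:balance}, avoids both, because each bracket is then already twice the error of an adversary under $\pi^{st}$.

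\subsection{Indistinguishability and semantic security}

Turning a predictor into a two-message distinguisher is a standard technique that goes back to Goldwasser and Micali~\cite{gm}, and Proposition~\ref{prop:reduction} is a reduction of this kind. With $\delta=\max_{a\neq b}\mathrm{tv}(\Ch_a,\Ch_b)$, the usual conclusion is the additive bound $G-R^*\leq\delta$. Kulynych et al.~\cite{kulynych} prove a bound of this form for a broad class of inference attacks. It does not give Theorem~\ref{thm:main}, which requires the stronger inequality $G-R^*\leq\delta\,G$.

\section{Discussion and conclusions}

The worst prior for $\beta$ can be identified about as quickly as the worst prior for the ratio of success probabilities. It is enough to pair each secret with the most likely one, rebalance each pair, and add up. Because the argument transforms one attack into another, it also shows that a guarantee against efficient two-secret distinguishers limits efficient guessing attacks under every prior.

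\appendix

\subsection{Proof of Corollary~\ref{cor:tv}}

\begin{proof}
Under $\pi^{ab}$, an answer outside $\{a,b\}$ is always wrong, so some Bayes adversary answers only $a$ or $b$. The first inequality in \eqref{eq:pair} is therefore an equality for some $E$, and
\begin{align*}
\beta(\pi^{ab},\Ch)&=\min_E\big(1-\Ch_a(E)+\Ch_b(E)\big)\\
&=1-\mathrm{tv}(\Ch_a,\Ch_b)\,.
\end{align*}
By Theorem~\ref{thm:main}, the minimum of this over $a\neq b$ is $\beta^*(\Ch)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduction}}

\begin{proof}
Let $D_{a,b}$ be the probability that $\Ad$ answers $b$ when the secret is $a$. For $s\neq t$ we have $2R^{\Ad_s}(\pi^{st},\Ch)=1-D_{s,s}+D_{t,s}$. Since $1-D_{t,t}=\sum_{s\neq t}D_{t,s}$ and $\pi_t\geq\pi_s$,
\begin{align*}
R^{\Ad}(\pi,\Ch)
&=\sum_{s\neq t}\big(\pi_s(1-D_{s,s})+\pi_tD_{t,s}\big)\\
&\geq\sum_{s\neq t}\pi_s\cdot2R^{\Ad_s}(\pi^{st},\Ch)\\
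&\geq G(\pi)\,\min_{s\neq t}\,2R^{\Ad_s}(\pi^{st},\Ch)\,.
\end{align*}
Dividing by $G(\pi)$ and recalling that $G(\pi^{st})=\frac12$ gives the claim.
\end{proof}

\end{document}
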